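# NASH EQUILIBRIA OF PRODUCTION AND NETWORK FORMATION GAMES: A SHARP POPULATION THRESHOLD AND THE LEAST SHARE OF INFLUENCERS

Claude

*Autonomous unpublished manuscript*

***Abstract***— *In the game of Zhang, Park and van der Schaar, identical users produce heterogeneous contents and pay for links to share them. Benefits are concave and productions are strategic substitutes. Their main theorem states that every strict equilibrium of a sufficiently large population is either symmetric or a two-level hierarchy of influencers and subscribers. We prove this dichotomy for all pure Nash equilibria under the explicit condition $n\ge 2\Delta$, where $n$ is the population and $\Delta$ is the largest degree. The condition is best possible, since three production levels can occur at $n=2\Delta-1$. It also yields a population threshold that depends only on the parameters of the game. The extension beyond strict equilibria is essential: we show that large populations have no asymmetric strict equilibrium. Finally, for the logarithmic benefit function with substitution parameter $\rho$, we determine the least share of highest producers over all costs and all equilibria with $n\ge2\Delta$. It equals $1$ for $\rho\le1/2$, equals $1/2$ for $1/2<\rho\le2/3$, and is asymptotic to $4(1-\rho)\log\frac1{1-\rho}$ as $\rho\to1$.*

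## I. INTRODUCTION

A member of an online social network can obtain contents by producing them or by connecting to those who do. These decisions affect each other. A productive user attracts links, and a well-connected user has less reason to produce. It is natural to ask which topologies survive this interaction, and how many users end up as the main sources of contents.

Bala and Goyal [1] introduced the non-cooperative model of unilateral link formation, and Bramoullé and Kranton [2] studied public goods on a fixed network. Galeotti and Goyal [3] combined the two decisions for perfectly substitutable contents. They obtained "the law of the few": in strict equilibria, a vanishing fraction of a large population supplies everyone else.

Zhang, Park and van der Schaar [4] replaced perfect substitutes with the preferences of Dixit and Stiglitz [5]. Theorem 3 of [4] states that an asymmetric strict equilibrium of a sufficiently large population has two types of users, influencers and subscribers. Theorem 4 of [4] states that the share of influencers stays above some positive constant. Neither the population threshold nor the constant is identified. Related journal articles are [6] and [7]; our comparisons refer to the text of [4].

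Other work treats neighboring models. Baetz [8] proves that strict equilibria are complete multipartite when activities are strategic complements and value functions are concave. Kinateder and Merlino [9] introduce heterogeneous players into the setting of [3] and find multipartite and nested split graphs. Sadler and Golub [10] classify stable networks when links require mutual consent.

We return to the game of [4], with identical users and strategic substitutes, and establish the following properties of its pure equilibria.

(1) **Structure.** Every Nash equilibrium with $n\ge2\Delta$ is symmetric or has the influencer-subscriber structure (Theorem 1). This fails at $n=2\Delta-1$ for infinitely many $\Delta$ (Theorem 2). For the logarithmic benefit function with link cost $\gamma$, it is enough that $n\ge\frac2{\rho\gamma}+\frac2{1-\rho}$.

(2) **Strictness.** At every population size, strict equilibria are complete multipartite (Theorem 3). This is a counterpart, for substitutes, of the result in [8]. It implies that the asymmetric strict equilibria described by Theorem 3 of [4] do not exist for large $n$. Large hierarchies do exist, but only among non-strict equilibria.

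(3) **Share of influencers.** If the elasticity of a user's production with respect to his consumption is at most one in absolute value, all equilibria are symmetric at every population size (Theorem 4). Under any other bound on this elasticity, we find the optimal lower bound on the share of influencers when $n\ge2\Delta$ (Theorem 5).

Section II sets up the model. Section III proves the structural results, Section IV studies the share of influencers, and Section V concludes. Most proofs are in the appendices.

## II. SYSTEM MODEL

We use the production and network formation (PNF) game of [4]. The users are $N=\{1,\dots,n\}$ with $n\ge3$. User $i$ chooses a production $x_i\ge0$ and a set of other users to subscribe to. We write $i\to j$ if $i$ subscribes to $j$. Two distinct users are *friends* if at least one subscribes to the other, and *strangers* otherwise. Let $N_i$ be the set of friends of $i$, let $d_i=|N_i|$, and let $\Delta=\max_i d_i$. The utility of $i$ is

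$$u_i=v\Big(\Big[x_i^\rho+\sum_{j\in N_i}x_j^\rho\Big]^{1/\rho}\Big)-cx_i-\gamma\,|\{j:i\to j\}|,\tag{1}$$

where $\rho\in(0,1)$ and $c,\gamma>0$.

It is convenient to measure contents in units that add up. Put

$$p=1/\rho,\qquad y_i=x_i^\rho,\qquad y(A)=\sum_{j\in A}y_j,\qquad F(Y)=v(Y^p).$$

We say that user $i$ *produces* $y_i$, *acquires* $s_i=y(N_i)$, and *consumes* $Y_i=y_i+s_i$. His utility before link costs is $F(Y_i)-cy_i^p$. Two assumptions hold throughout.

*Assumption 1*: $v$ is continuous, increasing and strictly concave on $[0,\infty)$, and twice continuously differentiable on $(0,\infty)$. Moreover, $c<v'(0+)\le\infty$ and $\lim_{X\to\infty}v'(X)=0$.

Define $\bar y>0$ by $v'(\bar y^p)=c$.

*Assumption 2*: $F''(Y)<0$ for $Y>\bar y$.

Assumption 2 makes the productions of friends strategic substitutes. It is Assumption 3 of [4], restricted to the range in which best responses lie. In [4] it is imposed everywhere, together with $v'(0)<\infty$. Those two requirements conflict, because the latter gives $F'(0+)=0$ while $F$ is increasing. Our formulation relaxes both.

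**Lemma 1.** *For each $s\ge0$, the problem $R(s)=\max_{y\ge0}\{F(y+s)-cy^p\}$ has a unique maximizer $b(s)\in(0,\bar y]$. It is the unique positive solution of*

$$F'(y+s)=cp\,y^{p-1}.\tag{2}$$

*The function $b$ is continuous and strictly decreasing, $b(0)=\bar y$, and $s+b(s)$ is strictly increasing. Also $R'(s)=cp\,b(s)^{p-1}$, so $R$ is strictly increasing and strictly concave.*

*Proof*: For $y>0$, the derivative of the objective is

$$py^{p-1}\big[(1+s/y)^{p-1}v'((y+s)^p)-c\big].$$

The bracket is strictly decreasing in $y$, positive near $0$, and eventually negative. Its unique zero is the maximizer. At that zero, $Y=y+s$ satisfies $v'(Y^p)\le c$, so $Y\ge\bar y$.

Let $\phi(Y)=(F'(Y)/cp)^{1/(p-1)}$. This function is continuously differentiable and strictly decreasing on $[\bar y,\infty)$, with $\phi(\bar y)=\bar y$. Equation (2) says that $y=\phi(Y)$ and $s=Y-\phi(Y)$. Hence $Y$ is a strictly increasing differentiable function of $s$, and the claims about $b$ follow. Differentiating $R$ and using (2) gives $R'$. ■

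The gain from acquiring an additional amount $w>0$ is

$$\delta(s,w)=R(s+w)-R(s).$$

It is strictly decreasing in $s$ and strictly increasing in $w$. We also use the elasticity

$$\kappa(Y)=-\frac{YF''(Y)}{(p-1)F'(Y)}=\frac{-Xv''(X)}{(1-\rho)v'(X)}-1,\qquad X=Y^p,$$

which does not depend on $c$ or $\gamma$. By (2), any two users who produce optimally satisfy

$$\log\frac{y_i}{y_j}=\int_{Y_i}^{Y_j}\kappa(Y)\,\frac{dY}{Y}.\tag{3}$$

Our running example is the *logarithmic benefit*

$$F(Y)=p\log(1+Y),\qquad \kappa(Y)=K_\rho\frac{Y}{1+Y},\qquad K_\rho=\frac{\rho}{1-\rho}.\tag{4}$$

This is example (14) of [4], read with the exponent inside the logarithm. It satisfies both assumptions for every $c>0$.

## III. EQUILIBRIUM ANALYSIS

### *A. Definition and basic properties*

An *equilibrium* is a pure Nash equilibrium of (1). It is *strict* if each user's best response is unique.

**Lemma 2.** *A profile is an equilibrium if and only if the following hold.*

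*(E1) No two users subscribe to each other, and $y_i=b(s_i)$ for all $i$.*

*(E2) If $i\to j$ and $w$ is a stranger of $i$, then $y_w\le y_j$.*

*(E3) If $w$ is a stranger of $i$, then $\delta(s_i,y_w)\le\gamma$.*

*(E4) If $i\to j$, then $\delta(s_i-y_j,y_j)\ge\gamma$.*

*In a strict equilibrium, the inequality in (E2) is strict.*

*Proof*: See Appendix A. ■

By (E1) and Lemma 1, all productions in an equilibrium are positive, and

$$y_i>y_j\iff s_i<s_j\iff Y_i<Y_j.\tag{5}$$

Let $h=\max_iy_i$ and $\ell=\min_iy_i$. Users producing $h$ are *high producers*, and all others are *low producers*. Let $T$ be the set of high producers and $n_h=|T|$. In an equilibrium they all acquire the same amount, denoted $S$.

The next lemma applies the neighborhood comparison from the proof of [4, Proposition 3] to an arbitrary pair of users.

**Lemma 3.** *In an equilibrium, if $y_t>y_j$, then $j$ subscribes to a stranger of $t$.*

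*Proof*: See Appendix A. ■

**Proposition 1.** *Every equilibrium has the following properties.*

*(1) If $i$ has a stranger, then he has a stranger $w$ with $y_w\ge y_i$.*

*(2) If $i\to j$, then $y_j\ge y_i$.*

*(3) Every low producer subscribes to a high producer.*

*(4) If $i\to j$, then $s_i-y_j\le S$. Consequently, $S\le s_i\le S+h$ for all $i\in N$.*

*(5) If the network has a link, then $S\ge h$.*

*Proof*: See Appendix A. ■

For strict equilibria, Statement (3) and the high-producer cases of (1) and (2) appear in [4, Proposition 3]. Statement (4) refines the balance property in [4, Corollary 1].

### *B. The two-level structure and its threshold*

**Definition 1 (Symmetric Profile).** A profile is *symmetric* if all users have the same production and the same degree.

**Definition 2 (Influencer-Subscriber Profile).** An *influencer-subscriber profile* has exactly two production levels. Every subscription goes to a high producer, called an *influencer*. All low producers, called *subscribers*, hold the same number $k$ of subscriptions.

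**Theorem 1.** *Every equilibrium with $n\ge2\Delta$ is symmetric or is an influencer-subscriber profile. In the second case $k\ge2$, and an influencer with $a$ friends among the influencers has $a\le k-1$ and exactly $\lceil(k-1-a)h/\ell\rceil$ friends among the subscribers.*

*Proof*: See Appendix B. ■

The idea is as follows. A subscription to a low producer forces two groups of users to be completely joined, each with total production at most $S$. Every remaining user must acquire more than $S$ from these two groups alone. A weighted count of links then gives $n<2\Delta$.

Theorem 1 shows that influencers hold fewer subscriptions than subscribers, as stated in [4]. The further statement in [4] that all influencers hold equally many does not extend to Nash equilibria; see Theorem 4(2).

The next proposition turns Theorem 1 into a necessary and sufficient characterization. Its first part is the non-strict form of [4, Theorem 1].

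**Proposition 2.** *Consider a profile in which no two users subscribe to each other.*

*(1) If it is symmetric with degree $d$, it is an equilibrium if and only if $h=b(dh)$, $\delta(dh,h)\le\gamma$ when $d\le n-2$, and $\gamma\le\delta((d-1)h,h)$ when $d\ge1$.*

*(2) If it is an influencer-subscriber profile, it is an equilibrium if and only if all influencers acquire the same amount $S$ and*

$$h=b(S),\qquad \ell=b(kh),\qquad \delta(S,h)\le\gamma\le\delta((k-1)h,h).\tag{6}$$

*Proof*: See Appendix B. ■

To express the threshold in terms of the parameters, we bound the degrees. Let $\gamma_\infty=\lim_{s\to\infty}cp\,b(s)^p$, which is $0$ for the logarithmic benefit.

**Proposition 3.** *(1) If $\gamma\le\gamma_\infty$, every equilibrium is symmetric and has a complete friend graph.*

*(2) If $\gamma>\gamma_\infty$, let $\sigma$ be the least $s\ge0$ with $cp\,b(s)^p\le\gamma$. Every equilibrium satisfies*

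$$\Delta<D:=\frac{\sigma+2\bar y}{b(\sigma+2\bar y)}.$$

*(3) For the logarithmic benefit, every equilibrium satisfies $\Delta<\frac1{\rho\gamma}+\frac1{1-\rho}$.*

*Proof*: See Appendix B. ■

**Corollary 1.** *Let $\gamma>\gamma_\infty$. Every equilibrium has $n_h/n>1/(D+1)$. If $n\ge2D$, every equilibrium is symmetric or is an influencer-subscriber profile. For the logarithmic benefit, this dichotomy holds for every $c$ as soon as*

$$n\ge\frac2{\rho\gamma}+\frac2{1-\rho}.\tag{7}$$

*Proof*: Proposition 1(3) gives $n\le(\Delta+1)n_h$. Now apply Proposition 3 and Theorem 1. ■

The condition in Theorem 1 cannot be relaxed by even one user.

**Theorem 2.** *Take the logarithmic benefit with $\rho>1/2$. Let $r\ge2$ be an integer with $K_\rho>\frac{2r^2+1}{2r^2-r-1}$, as holds for all large $r$. Put*

$$\gamma=\frac{1-\rho}{\rho^2(2r^2-r-1)}.$$

*For some $c>0$, there is an equilibrium with $\Delta=2r^2$, $n=2\Delta-1$, and three distinct production levels.*

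*Proof*: See Appendix B. ■

For example, $\rho=0.8$ and $r=2$ give three levels among $15$ users of degree $8$. All these equilibria have $n>2(1-\rho)/(\rho^2\gamma)$. So for each $\rho>1/2$, the order $1/\gamma$ in (7) is optimal among thresholds that do not depend on $c$.

### *C. Strict equilibria and existence*

We count the empty graph and the complete graph as complete multipartite, with $1$ and $n$ parts respectively.

**Theorem 3.** *The friend graph of every strict equilibrium is complete multipartite. If it has a link, then $n\le2\Delta$. In particular, no strict equilibrium is asymmetric if $\gamma\le\gamma_\infty$, or if $\gamma>\gamma_\infty$ and $n\ge2D$.*

*Proof*: See Appendix C. ■

Our results describe the equilibria when they exist. As the following corollary shows, existence itself can fail.

**Corollary 2.** *Let $\hat y\in(0,\bar y)$ solve $\hat y=b(\hat y)$. If $\delta(0,\hat y)<\gamma<\delta(0,\bar y)$, there is no pure equilibrium for any $n$.*

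*Proof*: In an empty network everyone produces $\bar y$, and (E3) fails. Otherwise $S\ge h$, so $h=b(S)\le b(h)$ and $h\le\hat y$. Then (E4) gives $\gamma\le\delta(0,\hat y)$, a contradiction. ■

## IV. THE SHARE OF INFLUENCERS

We first ask when a hierarchy can form at all.

**Theorem 4.** *(1) If $\kappa\le1$ on $(\bar y,\infty)$, every equilibrium is symmetric, whatever the population size.*

*(2) Suppose that $F''<0$ on $(0,\infty)$, and that $\kappa$ is not constant and exceeds $1$ somewhere. Then, for some $c$ and a nondegenerate interval of $\gamma$, influencer-subscriber equilibria of bounded degree exist for arbitrarily large $n$. They can be chosen so that the influencers do not all hold the same number of subscriptions.*

*Proof*: See Appendix D. ■

For the logarithmic benefit, asymmetric equilibria therefore exist for some costs if and only if $\rho>1/2$.

We next find the best constant in the failure of the law of the few. For $K>0$, let

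$$\mathcal A(K)=\Big\{(k,m)\in\mathbb Z^2:\ 2\le k\le m,\quad \frac m{k-1}<\Big(1+\frac{k-1}{km}\Big)^K\Big\},\tag{8}$$

and define

$$\varepsilon(K)=\min_{(k,m)\in\mathcal A(K)}\frac k{k+m},$$

with $\varepsilon(K)=1$ if $\mathcal A(K)$ is empty.

**Theorem 5.** *(1) The function $\varepsilon$ is well defined. It equals $1$ for $K\le1$, equals $1/2$ for $1<K\le2$, and is less than $1/2$ for $K>2$. As $K\to\infty$, $\varepsilon(K)\sim4(\log K)/K$.*

*(2) If $\kappa<K$ on $(\bar y,\infty)$, then every equilibrium with $n\ge2\Delta$ satisfies*

$$n_h/n\ge\varepsilon(K).\tag{9}$$

*(3) For the logarithmic benefit with any $\rho\in(0,1)$, the bound (9) with $K=K_\rho$ is attained for some $c$, a nondegenerate interval of $\gamma$, and infinitely many $n$.*

*Proof*: See Appendix D. ■

Since $K_\rho$ takes every positive value, (9) is optimal for every $K$. For the logarithmic benefit, the least share of high producers over all costs and all equilibria with $n\ge2\Delta$ is as follows.

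| Substitution parameter | Least value of $n_h/n$ |
|---|---|
| $0<\rho\le1/2$ | $1$ |
| $1/2<\rho\le2/3$ | $1/2$ |
| $\rho=0.8$ | $4/9$ |
| $\rho\to1$ | $(4+o(1))(1-\rho)\log\frac1{1-\rho}$ |

With this benefit function, influencers can be a small minority of a large population only when contents are nearly perfect substitutes.

## V. CONCLUSION AND FUTURE RESEARCH

Under Assumptions 1 and 2, the dichotomy of [4] holds for every pure Nash equilibrium with $n\ge2\Delta$, and this condition is sharp. The hierarchies that occur in large populations are never strict. Their share of influencers has an optimal lower bound determined by one elasticity.

Two questions remain open here. The first is the best leading constant in (7). The second is the structure of mixed equilibria, which matters especially at the link costs where pure equilibria do not exist.

## APPENDIX A

*1) Proof of Lemma 2*

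Condition (E1) is necessary by Lemma 1 and because a duplicate link is wasted. Conditions (E2), (E3) and (E4) exclude, respectively, a profitable switch, addition and deletion of one subscription, followed by optimal production. A switch between equal producers leaves utility unchanged, so (E2) is strict in a strict equilibrium.

For sufficiency, fix $i$. Let $I$ be the total production of the users who subscribe to $i$. He gains nothing by subscribing to them. List the productions of the remaining users other than $i$ as $w_1\ge w_2\ge\cdots$. His best utility with $r$ subscriptions to these users is

$$V(r)=R(I+w_1+\dots+w_r)-\gamma r.$$

The increments of $V$ are nonincreasing, by the monotonicity of $\delta$. By (E1) and (E2), his current utility is $V(r)$ for his current $r$. By (E3) and (E4), this $r$ is a local maximum of $V$, hence a global one. ■

*2) Proof of Lemma 3*

By (E2), anyone who subscribes to $j$ is $t$ or a friend of $t$. If $j$ subscribes to no stranger of $t$, it follows that $N_j\subseteq N_t\cup\{t\}$.

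If $j$ and $t$ are friends, then $N_j\cup\{j\}\subseteq N_t\cup\{t\}$, so $Y_j\le Y_t$. If they are strangers, then $N_j\subseteq N_t$, so $s_j\le s_t$. Both conclusions contradict (5). ■

*3) Proof of Proposition 1*

(1) Let $w$ be a stranger of $i$ with the largest production, and suppose $y_w<y_i$. By Lemma 3, $w\to z$ for some stranger $z$ of $i$. Then $y_z\le y_w<y_i$. Since $i$ is a stranger of $w$, this violates (E2) for $w$.

(2) Suppose $i\to j$ and $y_j<y_i$. By Lemma 3, $i$ has a stranger. By (1), he has one producing more than $y_j$. This violates (E2).

(3) A low producer has a subscription by Lemma 3. If it goes to a high producer, we are done. Otherwise (E2) makes him a friend of every high producer, and by (2) he pays for those links.

(4) The first claim is trivial for a high producer. Let $i$ be a low producer. By Lemma 3 and (1), some two high producers are strangers, so (E3) gives

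$$\delta(S,h)\le\gamma.\tag{10}$$

If $i\to j$ and $s_i-y_j>S$, then $\delta(s_i-y_j,y_j)<\delta(S,h)\le\gamma$, contrary to (E4). The bounds on $s_i$ now follow from (5) and Statement (3).

(5) If all users produce $h$, the claim is clear. Otherwise a low producer $j$ subscribes to some $t\in T$ and, by Lemma 3, to a stranger $w$ of $t$. Statement (4) gives $S\ge s_j-y_w\ge y_t=h$. ■

## APPENDIX B

*1) Proof of Theorem 1*

If all users produce $h$, then $d_ih=S$ for all $i$, and the profile is symmetric. Assume from now on that low producers exist.

*Step 1: every subscription goes to a high producer.* Suppose that $i\to j$ with $j$ low. We show that $n<2\Delta$.

Let $U$ be the set of low producers who are friends with all of $T$, and let $M=N\setminus(T\cup U)$. Anyone who subscribes to a low producer is low by Proposition 1(2), and so belongs to $U$ by (E2). Thus $i\in U$, and no two members of $M$ are friends. Moreover,

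$$y(T)\le s_i-y_j\le S,\qquad y(U)\le S.\tag{11}$$

The first chain uses Proposition 1(4). The last inequality holds because a high producer is a friend of all of $U$.

If $M$ is empty, then $\Delta\ge d_i\ge|T|+1$ and $\Delta\ge|U|$, so $n<2\Delta$.

If $M$ is not empty, define weights

$$\pi_w=\begin{cases}y_w/y(T),&w\in T,\\ y_w/y(U),&w\in U,\\ 0,&w\in M.\end{cases}$$

They sum to $2$. Put $\Pi(u)=\sum_{w\in N_u}\pi_w$. Since $T$ and $U$ are completely joined, $\Pi(u)\ge1$ for $u\in T\cup U$. All friends of a user $u\in M$ lie in $T\cup U$, so (11) and (5) give $\Pi(u)\ge s_u/S>1$. Therefore

$$n<\sum_{u\in N}\Pi(u)=\sum_{w\in N}\pi_wd_w\le2\Delta.$$

*Step 2: there are two levels.* By Step 1, a low producer $j$ has only high producers as friends and pays for all his links. Thus $s_j=d_jh$. By (5) and Proposition 1(4),

$$S<d_jh\le S+h.$$

Exactly one integer satisfies these inequalities, namely $k=\lfloor S/h\rfloor+1$. So every low producer holds $k$ subscriptions and produces $\ell=b(kh)$. Proposition 1(5) gives $k\ge2$.

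*Step 3: the friends of an influencer.* By (5), $S+h<kh+\ell$. Hence

$$(k-1)h\le S<(k-1)h+\ell.\tag{12}$$

An influencer with $a$ high and $m$ low friends has $S=ah+m\ell$. Then (12) forces $a\le k-1$ and $m=\lceil(k-1-a)h/\ell\rceil$. ■

*2) Proof of Proposition 2*

Statement (1) is Lemma 2 for a symmetric profile. In Statement (2), necessity follows from (E1), (E4) and (10).

Conversely, assume (6). Then (E1) holds, and (E2) holds because all subscriptions go to high producers. Since $h>\ell$, we have $S<kh$, so $S\le s_i\le kh$ for all $i$. Adding a subscription therefore gains at most $\delta(S,h)\le\gamma$. Deleting one loses at least $\delta((k-1)h,h)\ge\gamma$. These are (E3) and (E4). ■

*3) Proof of Proposition 3*

(1) Let $b_\infty=\lim_{s\to\infty}b(s)$. Every user produces more than $b_\infty$, and $R'>cp\,b_\infty^{p-1}$. A subscription to a stranger would thus gain more than $\gamma_\infty\ge\gamma$. By (E3) there are no strangers. All $Y_i$ are then equal, and (5) gives symmetry.

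(2) We may assume there is a subscription $i\to j$. By Proposition 1, $s_i-y_j\ge S-h\ge0$. Using (E4) and $h=b(S)\le b(S-h)$, we get

$$\gamma\le\delta(S-h,h)<hR'(S-h)\le cp\,b(S-h)^p.$$

Hence $S-h<\sigma$. Every user therefore acquires at most $S+h<\sigma+2\bar y$ and produces more than $b(\sigma+2\bar y)$. The bound on $\Delta$ follows.

(3) Again let $i\to j$. Deleting this subscription without changing production is not profitable. Since $F$ is concave and $Y_i-y_j\ge(S+h)-h=S$,

$$\gamma\le F(Y_i)-F(Y_i-y_j)\le hF'(S)<ph/S.$$

So $S/h<p/\gamma$.

Put $P=(S+h)/\ell$. Proposition 1(4) gives $\Delta\le P$. It also shows that a user producing $\ell$ consumes at most $S+h+\ell$. By (3), $h/\ell\le(1+1/P)^{K_\rho}\le e^{K_\rho/P}$. Consequently,

$$1+S/h=P\ell/h\ge Pe^{-K_\rho/P}\ge P-K_\rho.$$

Thus $\Delta<p/\gamma+1+K_\rho$, which is the stated bound. ■

*4) Proof of Theorem 2*

Write $K=K_\rho=1/(p-1)$.

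*Step 1: a scaling observation.* Take a graph with positive weights $z_i$, and let $Z_i=z_i+\sum_{j\in N_i}z_j$. Suppose there are $A,B>0$ such that

$$z_i^{-1/K}=A+BZ_i\quad\text{for all }i.\tag{13}$$

Set $\theta=B/A$, $c=A\theta^{-1/K}$ and $y_i=\theta z_i$. Then $y_i^{-1/K}=c(1+Y_i)$. This is (2) for the logarithmic benefit, so $y_i=b(s_i)$ for all $i$.

*Step 2: the network.* Let $m=r(2r-1)$ and $d=2r^2$. Take disjoint sets $T$, $M$, $U$ with $M=\mathbb Z_{2r-1}$ and $|T|=|U|=m$. Split each of $T$ and $U$ into blocks of size $r$, indexed by $\mathbb Z_{2r-1}$.

Join all of $T$ to all of $U$. Join each $u\in M$ to the blocks $u,\dots,u+r-1$ of both $T$ and $U$. Users in $U$ pay for all their links, and users in $M$ pay for their links to $T$.

Each user in $T\cup U$ has $r$ friends in $M$. Each user in $M$ has $r^2$ friends in $T$ and $r^2$ in $U$. The graph is therefore $d$-regular, with $n=2m+2r-1=2d-1$.

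*Step 3: the productions.* For small $\eta>0$ and $t\in[-1,1]$, give the three groups the weights $z_T=1+\eta$, $z_M=1+t\eta$ and $z_U=1-\eta$. Then

$$Z_T=d+1+\eta(rt-m+1),\qquad Z_M=d+1+\eta t,\qquad Z_U=d+1+\eta(rt+m-1).$$

The three points $(Z,z^{-1/K})$ are collinear exactly when

$$\frac{m-1-(r-1)t}{2(m-1)}=\frac{z_M^{-1/K}-z_T^{-1/K}}{z_U^{-1/K}-z_T^{-1/K}}.$$

The left side lies strictly between $0$ and $1$, since $m>r$. The right side equals $1$ at $t=-1$ and $0$ at $t=1$. So there is a solution $t\in(-1,1)$, and it gives three distinct weights.

As $\eta\to0$, the slope and intercept of the resulting line satisfy

$$B\to B_0=\frac1{K(m-1)},\qquad A\to A_0=1-(d+1)B_0.$$

The hypothesis on $r$ says that $A_0>0$. Hence Step 1 applies for small $\eta$, and (E1) holds.

*Step 4: the subscriptions.* Users in $M$ subscribe only to high producers. Users in $U$ subscribe to all of $T$ and part of $M$, and their strangers lie in $M\cup U$. So (E2) holds.

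As $\eta\to0$, every $y_i$ tends to $\theta_0=B_0/A_0$, every $s_i$ tends to $d\theta_0$, and $c$ tends to $c_0=A_0\theta_0^{-1/K}>0$. At cost $c_0$ we have $b(d\theta_0)=\theta_0$, and so

$$\theta_0R'(d\theta_0)=\frac{p\theta_0}{1+(d+1)\theta_0}=pB_0=\gamma.$$

Strict concavity of $R$ gives $\delta(d\theta_0,\theta_0)<\gamma<\delta((d-1)\theta_0,\theta_0)$. The value $R$ is jointly continuous in $(s,c)$, because its maximizer is locally bounded. Hence (E3) and (E4) hold for small $\eta$, and Lemma 2 completes the proof. ■

## APPENDIX C

*1) Proof of Theorem 3*

We first show that strangers have equal production. Otherwise, choose strangers $t,j$ with $y_t>y_j$ and with $y_t$ as large as possible. By Lemma 3, $j\to w$ for a stranger $w$ of $t$. The strict form of (E2) gives $y_w>y_t$. The pair $w,t$ then contradicts our choice.

Next, suppose that $i\to j$ and $y_i=y_j$. By the strict form of (E2) and Proposition 1(1), $i$ has no strangers, so $Y_i=y(N)$. By (5), every user at the same production level also consumes $y(N)$, and so has no strangers.

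Thus different levels are completely joined, and each level is an independent set or a clique. Such a graph is complete multipartite. If it has a link, its smallest part has at most $n/2$ users, so $\Delta\ge n/2$.

An asymmetric equilibrium has a link by Proposition 1(3). The last claim now follows from Proposition 3. ■

## APPENDIX D

*1) Proof of Theorem 4*

(1) Suppose an equilibrium has $h>\ell$. We choose a user $j$ with $y_j=\ell$ in one of two ways.

(a) If some subscription goes to a user producing $\ell$, let $j$ be the user who pays for it. Then $y_j=\ell$ by Proposition 1(2), and all strangers of $j$ produce $\ell$ by (E2).

(b) Otherwise, let $j$ be any user producing $\ell$. He pays for all his links, so (E2) applies to each of them.

In both cases, no user outside $N_j$ produces more than any member of $N_j$. Hence $s_j\ge y(A)$ whenever $|A|\le d_j$.

Let $t\in T$ be a friend of $j$. We claim that $d_j\le d_t$. If instead $d_j\ge d_t+1$, then $s_j\ge y(N_t\cup\{t\})=S+h$. By Proposition 1(4), all subscriptions of $j$ then go to high producers, so we are in case (b). Since $t$ has the low friend $j$,

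$$s_j=d_jh\ge(d_t+1)h>Y_t=S+h.$$

This contradicts Proposition 1(4) and proves the claim.

Now $Y_j<(d_j+1)h$ and $Y_t>(d_t+1)\ell$, so $Y_j/Y_t<h/\ell$. But (3) and $\kappa\le1$ give $h/\ell\le Y_j/Y_t$, a contradiction. Hence all productions are equal, and then so are all degrees.

(2) Here $v'(0+)=\infty$, so both assumptions hold for every $c>0$. Choose $Y',Y''>0$ and a rational $\tau>1$ with $\kappa(Y')<\tau<\kappa(Y'')$. After scaling its numerator and denominator, we can write $\tau=(k+1)/(k-a-1)$ with integers $1\le a\le k-2$. For $q>1$, put

$$\lambda=\frac{kq+1}{(a+1)q+k-a},\qquad \Psi(Y)=\int_Y^{\lambda Y}\kappa(u)\,\frac{du}u.$$

As $q\to1$, $\log\lambda/\log q\to1/\tau$, so $\Psi(Y)/\log q\to\kappa(Y)/\tau$ for each fixed $Y$. For $q$ close to $1$, the intermediate value theorem gives a $Y$ between $Y'$ and $Y''$ with $\Psi(Y)=\log q$. Set

$$\ell=\frac Y{(a+1)q+k-a},\qquad h=q\ell,\qquad S=ah+(k-a)\ell,\qquad c=\frac{F'(Y)}{ph^{p-1}}.$$

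Then $Y=S+h$ and $\lambda Y=kh+\ell$. Also $F'(\lambda Y)=q^{1-p}F'(Y)=cp\,\ell^{p-1}$. By (2), $h=b(S)$ and $\ell=b(kh)$. For $q$ close to $1$ we have $S>(k-1)h$, so (6) holds on a nondegenerate interval of $\gamma$.

To build the network, take $a+1$ groups of $k$ influencers. Give each group its own $k-a$ subscribers, who subscribe to the whole group. For each $i$, let the $i$-th influencer of each group subscribe to the $i$-th influencer of every earlier group. Every influencer then acquires $S$, and their numbers of subscriptions range from $0$ to $a$. By Proposition 2, any disjoint union of copies of this network is an equilibrium. ■

*2) Proof of Theorem 5*

(1) For $2\le k\le m$,

$$\frac m{k-1}=\prod_{i=k-1}^{m-1}\Big(1+\frac1i\Big)>\Big(1+\frac{k-1}{km}\Big)^{m-k+1}.$$

So every pair in $\mathcal A(K)$ has $m-k+1<K$. Conversely, fix an integer $j\ge0$ with $j+1<K$. Then $(k,k+j)\in\mathcal A(K)$ for all large $k$, because the logarithms of the two sides in (8) are asymptotic to $(j+1)/k$ and $K/k$.

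It follows that $\mathcal A(K)$ is empty for $K\le1$. For $1<K\le2$, it is nonempty and contains only pairs with $m=k$. For $K>2$, it contains a pair with $m>k$. Since $m-k$ is bounded, $\mu=\max_{\mathcal A(K)}m/k$ is attained for every $K>1$, and $\varepsilon(K)=1/(1+\mu)$.

For a maximizing pair, (8) gives

$$\log\mu<K\,\frac{k-1}{km}=\frac K\mu\cdot\frac{k-1}{k^2}\le\frac K{4\mu}.$$

Hence $\mu\le(1+o(1))K/(4\log K)$. For the other direction, fix $\beta\in(0,1)$, and take $k=2$ and $m=\lfloor\beta K/(2\log K)\rfloor$. Then $K\log(1+\frac1{2m})\sim\beta^{-1}\log K$, which exceeds $\log m$ for large $K$. So $(2,m)\in\mathcal A(K)$. Letting $\beta\to1$ gives $\mu\sim K/(4\log K)$.

For the value at $\rho=0.8$ in the table, take $K=4$. We have $(4,5)\in\mathcal A(4)$, since $5/3<1.15^4$. A better pair would have $5k/4<m\le k+2$. The inequality in (8) becomes harder as $m$ grows, so it suffices to exclude $(2,3)$, $(3,4)$, $(4,6)$, $(5,7)$, $(6,8)$ and $(7,9)$. Their left sides are $3,\ 2,\ 2,\ 1.75,\ 1.6,\ 1.5$. Their right sides are below $1.86,\ 1.86,\ 1.61,\ 1.55,\ 1.49,\ 1.44$. Thus $\varepsilon(4)=4/9$.

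(2) A symmetric equilibrium has $n_h=n$. Otherwise Theorem 1 gives an influencer-subscriber profile. Theorem 4(1) then gives $K>1$, so $\varepsilon(K)\le1/2$.

Let $m$ be the largest number of low friends of an influencer. Counting the links between the two levels gives $k(n-n_h)\le mn_h$, that is, $n_h/n\ge k/(k+m)$. If $m\le k$, we are done. Suppose $m\ge k+1$. It suffices to prove that $(k,m)\in\mathcal A(K)$.

Put $q=h/\ell$ and $q_0=m/(k-1)$. Our goal is

$$q_0<\Big(1+\frac1{kq_0}\Big)^K.\tag{14}$$

By (12) and the choice of $m$, influencers consume at least $\max\{kh,\ h+m\ell\}$. Subscribers consume $kh+\ell$. Hence (3) gives

$$1<q<\Big(\frac{kq+1}{\max\{kq,\ q+m\}}\Big)^K.\tag{15}$$

If $q\ge q_0$, then (14) follows at once.

Suppose $q<q_0$, and define

$$G(z)=\log\frac{ke^z+1}{e^z+m}.$$

By (15), $KG(\log q)>\log q>0$. In particular $kq+1>q+m$, so $q>(m-1)/(k-1)\ge k/(k-1)$.

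On the interval $\log q\le z\le\log q_0$, we have $ke^z>k+1$ and $e^z/(e^z+m)\le1/k$. Thus

$$G'(z)=1-\frac1{ke^z+1}-\frac{e^z}{e^z+m}\ge\frac{k^2-2}{k(k+2)}>0.$$

On the same interval,

$$z\ge\log\frac k{k-1}\ge\frac2{2k-1},\qquad G(z)\le G(\log q_0)=\log\Big(1+\frac1{kq_0}\Big)\le\frac{k-1}{k(k+1)}.$$

Combining these three estimates,

$$zG'(z)-G(z)\ge\frac{2(k^2-2)}{(2k-1)k(k+2)}-\frac{k-1}{k(k+1)}=\frac{(k-2)(k+3)}{(2k-1)k(k+1)(k+2)}\ge0.$$

So $G(z)/z$ is nondecreasing on this interval. It exceeds $1/K$ at $\log q$, hence also at $\log q_0$. This is (14).

(3) If $K_\rho\le1$, the empty network is an equilibrium for all $\gamma\ge\delta(0,\bar y)$ and attains the bound.

Otherwise, let $K=K_\rho$ and take a minimizing pair $(k,m)\in\mathcal A(K)$. Form a component in which $m$ subscribers each subscribe to the same $k$ influencers. Give the influencers weight $q$ and the subscribers weight $1$. The sums in (13) are then $Z_T=q+m$ for influencers and $Z_L=kq+1$ for subscribers.

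By (8) and continuity, we can choose $q$ slightly below $m/(k-1)$ with $1<q<(Z_L/Z_T)^K$. Then (13) holds with

$$B=\frac{1-q^{-1/K}}{Z_L-Z_T}>0,\qquad A=\frac{Z_Lq^{-1/K}-Z_T}{Z_L-Z_T}>0.$$

The scaling observation in the proof of Theorem 2 gives $c$, $\ell$ and $h=q\ell$ with $h=b(m\ell)$ and $\ell=b(kh)$. Since $S=m\ell>(k-1)h$, condition (6) holds on a nondegenerate interval of $\gamma$.

By Proposition 2, any disjoint union of at least two such components is an equilibrium. It has $n\ge2\Delta$ and $n_h/n=k/(k+m)=\varepsilon(K)$. ■
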